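# Storage capacity of a plastic network of phase oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the stationary cluster states of the Kuramoto model with Hebbian plasticity introduced by Seliger, Young and Tsimring. In such a state the phase differences inside each cluster stay nearly constant and the links between clusters stay weak. The $N$ natural frequencies are drawn independently from a Riemann integrable density $g$ with compact support. For large plasticity amplitude $\alpha$, and learning rates below a threshold independent of $N$, we prove that the network can retain $\exp\{N[\ln(\kappa\alpha)-h(g)+o(1)]\}$ different partitions for all time. Here $h$ is the differential entropy and $\kappa\approx0.8126$ is an explicit constant. The error vanishes when first $N\to\infty$ and then $\alpha\to\infty$ and the tolerance tends to zero. In the same limit, the clusters of almost all these partitions have a universal phase profile. For a small learning rate $\epsilon$, the information per oscillator in these states, maximized over $\alpha$, is of order $\ln(1/\epsilon)$.

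PACS: 05.45.Xt, 87.18.Sn, 89.70.Cf

## I. Introduction

The capacity of a neural memory is limited by the number of distinct states that it can maintain. In the Hopfield network [1] the couplings are frozen once learning is over. If synapses instead keep following Hebb's rule [2], a memory survives only when the activity that it produces rebuilds the same synapses. The number of such self-sustaining patterns is then determined by the dynamics.

Seliger, Young and Tsimring [3] proposed a minimal model of this situation, in which the couplings of a Kuramoto network relax slowly towards the cosines of the phase differences. They found a family of synchronized clusters, showed that a cluster can be imprinted by external driving, and stored binary data in its phases. They also suggested that memory requires well separated time scales.

The fully locked states of this model have since been studied rigorously [4,5]. In particular, Bronski *et al.* [5] reduced their stability to that of the classical Kuramoto model. States with several clusters were constructed for identical oscillators by Berner, Schöll and Yanchuk [6]. Feketa, Schaum and Meurer [7] gave conditions for their existence and stability when the frequencies within each cluster coincide. For distributed frequencies, Fialkowski *et al.* [8] studied two-cluster states by simulation and collective coordinates, and found clusters of similar size to be the most robust. Cestnik and Martens [9] described dense multistability in a related model. Exponentially many memories have also been obtained with fixed couplings on specially designed graphs [10].

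To our knowledge, the cluster states of the plastic network have not been counted. They are numerous because a cluster need not consist of neighbors in frequency. Many clusters can be interleaved, so the choice of cluster made by each oscillator carries information. We determine this information, including its additive constant, for strong coupling, slow learning and random frequencies of bounded range. For frequencies uniform on an interval of length $\Delta\Omega$, and with the phase bit of Ref. [3] included, it is asymptotically
$$\log_2(2\kappa\alpha/\Delta\Omega)\ \text{ bits per oscillator},\qquad 2\kappa\approx1.625 .$$

Section II defines the states and gives the main theorem. Section III treats one cluster, and also finds the growth rate of the volume of the Kuramoto locking region. In Section IV we count partitions, and in Section V we prove that enough of them are stable, uniformly in $N$. Section VI deals with writing a pattern, typical clusters and the learning rate.

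## II. Model

The model of Ref. [3] is
$$\dot\phi_i=\omega_i-\frac1N\sum_{j=1}^NK_{ij}\sin\phi_{ij},\qquad \dot K_{ij}=\epsilon(\alpha\cos\phi_{ij}-K_{ij}),\tag{1}$$
where $\phi_{ij}=\phi_i-\phi_j$, the matrix $K$ is symmetric, and $\alpha,\epsilon>0$. The frequencies are independent with a Riemann integrable (hence bounded) density $g$ of compact support. We choose the rotating frame and the time unit so that the support lies in $[-\frac12,\frac12]$, and put $h(g)=-\int g\ln g$.

For a set $A$ of oscillators, let $n_A=|A|/N$, let $E_A$ denote the average over $A$, and let $\Omega_A=E_A\omega$.

Fix a tolerance $0<\delta\le1$. We call a partition of the oscillators *stored* if there are constants $\psi_i$ and a nonempty open set of initial conditions for which
$$|\phi_{ij}(t)-\psi_{ij}|\le\delta,\qquad \sum_{l\notin A}|K_{il}(t)|\le\delta\alpha|A|\tag{2}$$
for all $t\ge0$, every cluster $A$ of the partition, and all $i,j\in A$. Here $\psi_{ij}=\psi_i-\psi_j$. These conditions express the stationary states of Ref. [3], in which locked phases are constant and other links are negligible. Clusters of any size are allowed, including single oscillators. We shift the $\psi_i$ in each cluster so that
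$$E_Ae^{2\mathrm i\psi}=r_A\ge0 .$$

Let $\mathcal N$ be the number of stored partitions, and let $S_N=N^{-1}\ln\mathcal N$. Define
$$Z(b)=\int_{-1}^1e^{b\sqrt{1-x^2}}dx,\qquad \kappa=\min_{b>0}\frac{Z(b)}{2eb}.\tag{3}$$
The function $\ln Z(b)-\ln b$ is strictly convex and diverges at $0$ and $\infty$. The minimizer $\beta$ is therefore unique, and
$$r_*:=1/\beta=Z'(\beta)/Z(\beta)<1.\tag{4}$$
Numerically, $\beta\approx1.196$, $r_*\approx0.836$ and $\kappa\approx0.8126$.

**Theorem 1.** *There is an absolute constant $q$ with the following property. For every $g$ as above and every $\eta>0$, there are $\delta_0,\alpha_0>0$ such that, if $\delta\le\delta_0$, $\alpha\ge\alpha_0$ and $\epsilon\le\delta\alpha^{-q}$, then almost surely, for all large $N$,*
$$\big|S_N-\ln(\kappa\alpha)+h(g)\big|\le\eta .\tag{5}$$
*The upper bound on $S_N$ holds for every $\epsilon>0$. The lower bound holds for every $\delta\le1$.*

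The proof occupies Sections III–V.

## III. A single cluster

Consider a cluster $A$ with its external links removed, and put
$$y_i=\frac{2(\omega_i-\Omega_A)}{\alpha n_A}.$$
As in Ref. [3], its stationary states have $K_{ij}=\alpha\cos\psi_{ij}$ and $y_i=r\sin2\psi_i$, with $r=r_A$. Since $E_Ay=0$, the states with all $|\psi_i|<\pi/4$ correspond to the roots $r>\max|y_i|$ of
$$\Phi(r)=E_A\sqrt{1-y^2/r^2}-r .$$
Write $x_i=\sin2\psi_i$ and $c_i=\cos2\psi_i$. We call the cluster, or the vector $y$, *$\gamma$-locked* if it has such a state with
$$(\min_ic_i)\,E_A(c-x^2/c)\ge\gamma>0 .\tag{6}$$
This is a quantitative form of the usual stability condition for Kuramoto locking [11]. It implies $c_i\ge rc_i\ge\gamma$. It also implies, for every real vector $u$,
$$\frac1{2|A|^2}\sum_{i,j\in A}\cos2\psi_{ij}\,(u_i-u_j)^2\ge\gamma\operatorname{Var}_Au .\tag{7}$$
Indeed, the left side equals $rE_A(cu^2)-(E_Acu)^2-(E_Axu)^2$. Shift $u$ so that $E_Acu=0$, and use $(E_Axu)^2\le E_A(x^2/c)\,E_A(cu^2)$.

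For $0<a\le1$, let $p_a$ be the probability density proportional to $e^{\beta\sqrt{1-x^2}}$ on $[-a,a]$, and let $r_a=\int p_a\sqrt{1-x^2}\,dx\ge r_*$. By Eq. (4), $r_1=1/\beta$ and $h(p_1)=\ln Z(\beta)-1$. Hence
$$\ln r_a+h(p_a)\to\ln2\kappa\qquad(a\to1).\tag{8}$$

**Lemma 1.** *Let $a<1$ and $\gamma=(1-a^2)/3$, and consider vectors $y$ of zero mean.*

*(i) If $\max|y_i|\le1/4$, then $y$ is $\gamma$-locked.*

*(ii) If, along a sequence, the empirical distribution of $y_i/r_a$ converges weakly to $p_a$ and $\max|y_i|/r_a\to a$, then $y$ is eventually $\gamma$-locked.*

*Proof.* In case (i), $\Phi(1/2)>0\ge\Phi(1)$. A root in $[1/2,1]$ has $|x_i|\le1/2$, so the left side of (6) is at least $\sqrt3/4$.

In case (ii), the functions $\Phi$ converge near $r_a$ to a limit with
$$\Phi(r_a)=0,\qquad -r_a\Phi'(r_a)=\int p_a(x)\frac{1-2x^2}{\sqrt{1-x^2}}\,dx .$$
The fraction is the derivative of $x\sqrt{1-x^2}$, so its mean over $[-b,b]$ is $\sqrt{1-b^2}$. The density $p_a$ is a mixture of uniform densities on such intervals with $b\le a$. The integral is therefore at least $\sqrt{1-a^2}$. Thus the limiting $\Phi$ changes sign at $r_a$, and the finite functions have roots tending to $r_a$. Along these roots, the left side of (6) tends to a limit of at least $1-a^2$. ∎

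The next lemma limits the set of frequencies that can lock. It includes a weight, which is needed only in Section VI. For a continuous function $F(r,\psi)$ on $[0,1]\times\mathbb R/\pi\mathbb Z$, put
$$W=\beta(\cos2\psi-r)+F,\qquad \kappa[F]=\max_{0\le r\le1}\frac r2\int_{-1}^1\max_{\sin2\psi=x}e^{W(r,\psi)}dx .\tag{9}$$
Note that $\kappa[0]=\max_r\frac12re^{-\beta r}Z(\beta)=\kappa$, with the maximum attained only at $r_*$.

**Lemma 2.** *For each $\delta\le1$ there is a family of at most $2/\delta$ functions $f\ge0$ on $\mathbb R$, with $\int f\le2\kappa_\delta$ and $\limsup_{\delta\to0}\kappa_\delta\le\kappa[F]$, such that the following holds for every $m$. If $m^{-1}\sum_{i=1}^me^{2\mathrm i\psi_i}=r\ge0$ and $|y_i-r\sin2\psi_i|\le13\delta$ for all $i$, then*
$$\exp\sum_iF(r,\psi_i)\le\sum_f\prod_if(y_i).$$

*Proof.* For each multiple $r'$ of $\delta$ in $[0,1]$, set
$$f_{r'}(y)=\max\{e^{W(r,\psi)}:\ |r-r'|\le\delta,\ |y-r\sin2\psi|\le13\delta\},$$
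with value $0$ if the set is empty. Since $\sum_i(\cos2\psi_i-r)=0$, we have $\sum_iF=\sum_iW$, which gives the inequality.

Let $2\kappa_\delta$ be the largest of the integrals $\int f_{r'}$. Along any sequence with $\delta\to0$ and $r'\to r_0$,
$$\limsup f_{r'}(y)\le\max\{e^{W(r_0,\psi)}:r_0\sin2\psi=y\}.$$
The functions and their supports are uniformly bounded. The reverse Fatou lemma gives $\limsup\int f_{r'}\le2\kappa[F]$. ∎

These lemmas already give a result on the classical Kuramoto model. Let $\mathcal D_m$ be the set of zero-sum frequency vectors for which $\dot\theta_i=\omega_i+\sum_{j=1}^m\sin(\theta_j-\theta_i)$ has a stable fixed point. Bronski, Carty and DeVille [12] placed its volume between $m^{m-1/2}$ and $2^{m-1}m^{m-3/2}$. The exact growth rate is
$$\lim_{m\to\infty}m^{-1}(\operatorname{Vol}\mathcal D_m)^{1/m}=2\kappa .\tag{10}$$

To prove this, let $\mathcal Y$ be the set of $y\in\mathbb R^m$ whose mean $\bar y$ satisfies $|\bar y|\le\delta$ and $m(y-\bar y)\in\mathcal D_m$. Its volume is $2\delta m^{3/2-m}\operatorname{Vol}\mathcal D_m$. By Lemma 2 with $F=0$, this is at most $(2/\delta)(2\kappa_\delta)^m$.

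Conversely, draw the $y_i/r_a$ independently from $p_a$. By Lemma 1, inequality (7) and the law of large numbers, with probability tending to one $y$ lies in $\mathcal Y$ and its density is at most $e^{-m[\ln r_a+h(p_a)-\delta]}$. Hence $\operatorname{Vol}\mathcal Y\ge\frac12e^{m[\ln r_a+h(p_a)-\delta]}$ for large $m$. Letting $\delta\to0$ and $a\to1$ proves Eq. (10).

## IV. Many clusters: stationary states

### A. Upper bound

Give each stored partition the weight
$$\sup\ \exp\sum_A\sum_{i\in A}F(r_A,\psi_i),$$
where the supremum is over all $\psi$ admissible in (2). Let $\mathcal N_F$ be the total weight. Then $\mathcal N_0=\mathcal N$, and $\mathcal N_F$ is nondecreasing in $\delta$. We bound it by a first moment, as is customary for metastable states of spin glasses [13], after dividing by the likelihood of the frequencies.

**Proposition 1.** *For all $\alpha,\epsilon>0$ and $\delta\le1$, almost surely*
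$$\limsup_{N\to\infty}\frac1N\ln\mathcal N_F\le\ln(\kappa_\delta\alpha)-h(g)+\frac5{\delta^2\alpha}.$$

*Proof.* Inside a cluster, Eqs. (1) and (2) give $\limsup_{t\to\infty}|K_{ij}-\alpha\cos\psi_{ij}|\le\alpha\delta$. Consequently
$$\limsup_{t\to\infty}\Big|\dot\phi_i-\omega_i+\tfrac12\alpha n_Ar_A\sin2\psi_i\Big|\le3\delta\alpha n_A .$$
Subtract the mean over $A$ and average in time. Since $\phi_i-E_A\phi$ is bounded, we obtain $|y_i-r_A\sin2\psi_i|\le12\delta$.

Let $m=|A|$ and $s=\alpha m/2N$. Approximate $\Omega_A$ by a point $\Omega$ of a grid with spacing $\delta s$ in $[-\frac12,\frac12]$. By Lemma 2, the weight of $A$ is at most
$$\sum_\Omega\sum_f\prod_{i\in A}f\big((\omega_i-\Omega)/s\big).$$
The Lebesgue integral of this expression over the $m$ frequencies is at most
$$V_m=\frac2\delta\Big(1+\frac{2N}{\delta\alpha m}\Big)\Big(\frac{\kappa_\delta\alpha m}N\Big)^m .$$

Multiply the bounds over the clusters and sum over all partitions. This gives a measurable majorant $\mathcal M$ of $\mathcal N_F$. By the exponential formula for set partitions, for every $z>0$,
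$$\mathbb E\,\frac{\mathcal M}{\prod_ig(\omega_i)}\le\sum_{\text{partitions}}\prod_AV_{|A|}\le\frac{N!}{z^N}\exp\sum_{m=1}^N\frac{V_mz^m}{m!}.$$
Take $z=N/(e\kappa_\delta\alpha)$. Since $m^me^{-m}/m!\le(2\pi m)^{-1/2}$, the right side is at most
$$e\sqrt N\,(\kappa_\delta\alpha)^N\exp\Big(\frac{2\sqrt N}\delta+\frac{5N}{\delta^2\alpha}\Big).$$
By Markov's inequality and the Borel–Cantelli lemma, $\mathcal M/\prod_ig(\omega_i)$ is eventually at most $N^2$ times this bound. Finally, $N^{-1}\sum_i\ln g(\omega_i)\to-h(g)$ almost surely. ∎

For the upper bound in Theorem 1, take $F=0$, choose $\delta_0$ small and then $\alpha_0$ large, and use monotonicity in $\delta$.

### B. Construction

Call a partition *$(\gamma,\nu)$-regular* if every cluster is $\gamma$-locked and, for distinct clusters $A,B,B'$,
$$\frac{n_A}{n_B}\le1+\frac\gamma2,\qquad|\Omega_A-\Omega_B|\ge\nu\alpha,\qquad|2\Omega_A-\Omega_B-\Omega_{B'}|\ge\nu\alpha .\tag{11}$$

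**Proposition 2.** *Given $g$ and $\eta>0$, there are $\gamma,C>0$ such that the following holds for every large $\alpha$. Almost surely, for all large $N$, at least $e^{N[\ln(\kappa\alpha)-h(g)-\eta]}$ partitions are $(\gamma,C^{-1}\alpha^{-4})$-regular and have at most $C\alpha$ clusters.*

*Proof.* We write $g$ as a sum of cluster profiles $\rho_l$ and assign oscillators to them at random. Fix a small $\xi>0$. Constants $C$ below depend only on $g$ and $\xi$.

*Main profiles.* By (8), we can choose $a<1$ with $\ln r_a+h(p_a)\ge\ln2\kappa-\xi$. Take $\gamma$ from Lemma 1. By Riemann integrability, there are finitely many disjoint intervals $I$ and numbers $g_I>0$ with
$$g_I\le(1-2\xi)g\ \text{ on } I,\qquad \sum_Ig_I|I|\ge1-3\xi .$$
Fix $0<w<1$ with $2w\sum_Ig_I\le\xi$, and put $n=2w/(\alpha r_a)$.

Remove a length $w$ from both ends of each $I$, and cut the rest into as many consecutive slots of length $n/g_I$ as possible. In each slot pick a center $\Omega$ and define
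$$\rho(\omega)=\frac nw\,p_a\Big(\frac{\omega-\Omega}w\Big).$$
This profile has mass $n$ and mean $\Omega$, and it is supported in $I$.

Since $p_a$ is unimodal, $\rho(\omega)$ is at most its average over centers in the next slot towards $\omega$. For a given $\omega$ this comparison applies to all but at most three slots. The main profiles therefore sum on $I$ to at most $g_I+3np_a(0)/w$, which is at most $(1-\xi)g$ for large $\alpha$. Their total mass is at least $1-5\xi$ for large $\alpha$. The remainder $g_1$ thus satisfies $\xi g\le g_1\le g$ and has mass $\mu\le5\xi$.

*Remaining profiles.* Divide $[-\frac12,\frac12]$ into at most $6/w$ cells $J$ of length at most $w/5$, and discard those with $\int_Jg=0$. Let $\mu_J$, $\bar\omega_J$ and $v_J$ be the mass, mean and variance of $g_1$ on $J$. Then $\mu_J\ge1/C$. Since $g_1/\mu_J$ is bounded, also $v_J\ge1/C$.

Split $g_1$ on $J$ into $m_J=\lfloor\mu_J/3n\rfloor$ triples of profiles
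$$\rho(\omega)=\frac{g_1(\omega)\mathbf 1_J(\omega)}{3m_J}\Big(1+\sigma s\,\frac{\omega-\bar\omega_J}{v_J}\Big),\qquad\sigma=1,3,-4,$$
where each triple has its own parameter $s\in[0,v_J/4]$. The bracket lies in $[0,2]$. The profile has mean $\bar\omega_J+\sigma s$ and mass between $n$ and $n(1+C/\alpha)$. Altogether we have $M\le1/n\le C\alpha$ profiles, and their sum is $g$.

*Resonances.* Choose the centers one at a time, and then the parameters $s$ one at a time. Each step determines at most $CM^2$ new frequency combinations in (11). Each depends on the new parameter with a nonzero integer slope, which is the reason for the values $1,3,-4$. The parameter ranges over an interval of length at least $1/(C\alpha)$. We can therefore keep all combinations at least $C^{-1}\alpha^{-3}$ in modulus.

*Entropy.* Give oscillator $i$ the label $l$ with probability $\rho_l(\omega_i)/g(\omega_i)$, independently. By the strong law, the sizes, means and frequency distributions of the classes converge to those of the profiles. Lemma 1(ii) applies to the main classes. The other classes have $\max|y_i|\le r_a/5+o(1)$, so Lemma 1(i) applies to them. Hence the partition is almost surely regular for large $N$.

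The conditional entropy of a label given the frequency is
$$H=-h(g)-\sum_l\int\rho_l\ln\rho_l .$$
Each main profile contributes $n[\ln(w/n)+h(p_a)]\ge n[\ln(\kappa\alpha)-\xi]$. The other profiles obey $\rho\le4n\|g\|_\infty/\mu_J$. By Jensen's inequality they contribute at least
$$\sum_J\mu_J\ln\frac{\mu_J}{4n\|g\|_\infty}\ge\mu\ln\frac{\mu\alpha r_*}{48\|g\|_\infty}.$$
Thus $H\ge\ln(\kappa\alpha)-h(g)-\eta/3$ if $\xi$ is small enough, with $\xi$ independent of $\alpha$.

We finish with the typical-set argument of information theory [14]. Almost surely, for large $N$, the labeling is regular and has conditional probability at most $e^{-N(H-\eta/3)}$. By Fubini's theorem, for almost every frequency sequence such labelings eventually have total conditional probability at least $\frac12$. There are then at least $\frac12e^{N(H-\eta/3)}$ of them, and each partition arises from at most $M!$ labelings. ∎

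## V. Stability of the multi-cluster state

Links between clusters cannot simply be dropped, even as $\epsilon\to0$. A weak link makes the locked phases oscillate at the beat frequency, and this response feeds back on the link at the same order in $\epsilon$ as its decay. We show that the decay dominates when the clusters have nearly equal sizes.

Take a $(\gamma,\nu)$-regular partition into $M$ clusters, with $\gamma,\nu\le1$ and with the locked phases $\psi_i$ of Section III. For $i\in A$ write
$$\phi_i=\theta_A+\psi_i+u_i,\qquad E_Au=0 .$$
Let $K^0_{ij}=\alpha\cos\psi_{ij}$ inside clusters and $K^0_{ij}=0$ between them. Put $k=(K-K^0)/\alpha$ and $d=|u|+|k|$, where $|\cdot|$ is the largest modulus of an entry.

**Proposition 3.** *Let $\Lambda=2M/(\gamma\nu)$. There is an absolute constant $q_0$ such that, for any $N$, if $\epsilon/\alpha+d(0)\le\Lambda^{-q_0}$, then*
$$d(t)\le\Lambda^{q_0}\big(\epsilon/\alpha+d(0)e^{-\gamma\epsilon t/16}\big)\qquad\text{for all }t\ge0 .$$

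*Proof.* Rescale time so that $\alpha=1$. In this proof, $C$ and the constants in $O(\cdot)$ are bounded by absolute powers of $\Lambda$. Note that $n_A\ge1/2M$.

For $i\in A$ and $j\in B$, write $\theta_{AB}=\theta_A-\theta_B$, $\Omega_{AB}=\Omega_A-\Omega_B$ and $\Psi_{ij}=\theta_{AB}+\psi_{ij}$. We also use the norms
$$\|k\|_i^2=\frac1N\sum_jk_{ij}^2,\qquad\|k\|^2=\frac1N\sum_i\|k\|_i^2 .$$

*Step 1: response of the phases.* While $d\le1$, Eq. (1) gives
$$\dot\phi_i=\Omega_A-(Lu)_i-\frac1N\sum_jk_{ij}\sin\Psi_{ij}+O(d^2),\tag{12}$$
where
$$(Lu)_i=\frac1N\sum_{j\in A}\cos^2\psi_{ij}\,(u_i-u_j).$$
The operator $L$ is symmetric. By (7), its kernel on $A$ consists of the constants, and its other eigenvalues are at least $(1+\gamma)n_A/2$. The same lower bound holds for
$$\ell_i=\frac1N\sum_{j\in A}\cos^2\psi_{ij}=\frac{n_A}2(1+r_Ac_i).$$
Moreover $\cos^2\psi_{ij}\ge c_ic_j\ge\gamma^2$. Under $\dot v=-Lv$, the difference $\max_Av-\min_Av$ therefore decays at rate at least $\gamma^2n_A$. For vectors with zero mean on each cluster,
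$$|e^{-Lt}v|\le2e^{-\gamma^2t/2M}|v| .\tag{13}$$

For $i\in A$ and $B\ne A$ define
$$f_i^{AB}=\frac1N\sum_{j\in B}k_{ij}e^{\mathrm i\psi_{ij}},\qquad f_i^{AA}=\frac1N\sum_{j\in A}k_{ij}\sin\psi_{ij}.$$
The vector $f^{AA}$ has zero mean because $k$ is symmetric. For every $B$, let $U^{AB}$ solve $(L+\mathrm i\Omega_{AB})U^{AB}=f^{AB}$ on $A$, with $E_AU^{AA}=0$.

We have $|f_i^{AB}|\le\|k\|_i$, so the spectral theorem gives $N^{-1}\sum_{i\in A}|U_i^{AB}|^2\le C\|k\|^2$. Solving the $i$th equation for $U_i^{AB}$ then yields
$$U_i^{AB}=\frac{f_i^{AB}}{\ell_i+\mathrm i\Omega_{AB}}+O(\|k\|).\tag{14}$$

Set
$$R_i(\theta,k)=-U_i^{AA}-\sum_{B\ne A}\operatorname{Im}\big(U_i^{AB}e^{\mathrm i\theta_{AB}}\big).$$
This function is linear in $k$, and it is $O(|k|)$ together with its first $\theta$-derivatives. With $D=\sum_A\Omega_A\partial/\partial\theta_A$, it satisfies
$$DR_i+(LR)_i=-\frac1N\sum_jk_{ij}\sin\Psi_{ij}.\tag{15}$$

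*Step 2: averaging.* We use the classical near-identity substitution [15]. Put $\vartheta_A=\theta_A-E_AR$ and $v_i=u_i-R_i+E_AR$, so that $\phi_i=\vartheta_A+\psi_i+R_i+v_i$. Since $\dot\theta_A=\Omega_A+O(d)$ and $\dot k=O(\epsilon)$, we have $\dot R=DR+O(d^2+\epsilon)$. Equations (12) and (15) give
$$\dot\vartheta_A=\Omega_A+O(d^2+\epsilon),\qquad\dot v=-Lv+O(d^2+\epsilon).\tag{16}$$

The coupling equation becomes
$$\dot k_{ij}=\epsilon\big[G_{ij}-k_{ij}+O(|v|+d^2)\big],\qquad G_{ij}=\cos\Psi_{ij}-K^0_{ij}-(R_i-R_j)\sin\Psi_{ij},$$
where $\Psi$ and $R$ are now evaluated at $\vartheta$. The mean of $G_{ij}$ over $\vartheta$ is $(Qk)_{ij}=T_{ij}+T_{ji}$, where for $i\in A$
$$T_{ij}=\begin{cases}\frac12\operatorname{Re}\big(U_i^{AB}e^{-\mathrm i\psi_{ij}}\big),&j\in B\ne A,\\[2pt] U_i^{AA}\sin\psi_{ij},&j\in A.\end{cases}$$

Each entry of $G-Qk$ has $O(M)$ harmonics, of the forms $\vartheta_{AB}$, $2\vartheta_{AB}$ and $\vartheta_{AB}+\vartheta_{AB'}$. By (11), their frequencies are at least $\nu$ in modulus. Hence $G-Qk=DY$ for a symmetric matrix $Y(\vartheta,k)$, affine in $k$, which is $O(1)$ together with its first derivatives in the maximum norm. The variable $z=k-\epsilon Y$ obeys
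$$\dot z=\epsilon\big[(Q-1)z+O(|v|+d^2+\epsilon)\big].\tag{17}$$

*Step 3: decay in mean square.* We claim that
$$\frac1{N^2}\sum_{i,j}k_{ij}(Qk)_{ij}\le(1-\gamma/4)\|k\|^2 .\tag{18}$$
The left side equals $2N^{-2}\sum k_{ij}T_{ij}$, and we estimate it block by block.

For $A\ne B$, put $X_{ij}=k_{ij}e^{\mathrm i\psi_{ij}}$ on $A\times B$, so that $f^{AB}=n_BE_BX$. The block $A\times B$ contributes $N^{-1}\operatorname{Re}\sum_{i\in A}\overline{f_i^{AB}}U_i^{AB}$. For an eigenvalue $\lambda$ of $L$, the number $\operatorname{Re}(\lambda+\mathrm i\Omega_{AB})^{-1}$ vanishes if $\lambda=0$ and is at most $1/\lambda$ otherwise. The blocks $A\times B$ and $B\times A$ together therefore contribute at most
$$\frac2{1+\gamma}\Big[n_B^2\operatorname{Var}_A(E_BX)+n_A^2\operatorname{Var}_B(E_AX)\Big].$$
The centered row means and centered column means of $X$ are its projections on two orthogonal subspaces. So the two variances add up to at most $E_AE_B|X|^2$. These two blocks contribute $2n_An_BE_AE_B|X|^2$ to $\|k\|^2$. By (11), the ratio of the contributions is at most
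$$\frac{1+\gamma/2}{1+\gamma}\le1-\frac\gamma4 .$$

The block $A\times A$ is the single-cluster problem, as in Ref. [5]. With $U=U^{AA}$, its contribution is
$$\Theta=\frac1{N^2}\sum_{i,j\in A}k_{ij}\sin\psi_{ij}\,(U_i-U_j)=\frac1{N^2}\sum_{i,j\in A}\cos^2\psi_{ij}\,(U_i-U_j)^2 .$$
By (7), replacing $\cos^2$ by $\sin^2$ in the last expression gives at most $\frac{1-\gamma}{1+\gamma}\Theta$. The Cauchy–Schwarz inequality now gives $\Theta\le\frac{1-\gamma}{1+\gamma}N^{-2}\sum_{i,j\in A}k_{ij}^2$. This proves (18).

*Step 4: decay of every link.* By (14), for $i\in A$,
$$\frac1N\sum_jk_{ij}T_{ij}\le\frac{(f_i^{AA})^2}{\ell_i}+\sum_{B\ne A}\frac{|f_i^{AB}|^2}{2\ell_i}+C\|k\|_i\|k\| .$$
The Cauchy–Schwarz inequality gives
$$(f_i^{AA})^2\le\frac{n_A-\ell_i}N\sum_{j\in A}k_{ij}^2,\qquad|f_i^{AB}|^2\le\frac{n_B}N\sum_{j\in B}k_{ij}^2 .$$
Both $(n_A-\ell_i)/\ell_i$ and $n_B/2\ell_i$ are at most $1-\gamma/4$. Equation (14) also gives $|T_{ji}|\le C(\|k\|_j+\|k\|)$, whose root mean square over $j$ is at most $C\|k\|$.

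Solutions of $dk/ds=(Q-1)k$ therefore satisfy, in the sense of upper derivatives,
$$\frac d{ds}\|k\|\le-\frac\gamma4\|k\|,\qquad\frac d{ds}\|k\|_i\le-\frac\gamma4\|k\|_i+C\|k\|,\qquad\frac d{ds}|k_{ij}|\le-|k_{ij}|+C\max_l\|k\|_l .$$
Integrating these in turn, we find
$$|e^{(Q-1)s}k|\le Ce^{-\gamma s/8}|k| .\tag{19}$$

*Step 5: nonlinear terms.* Let $b(t)=\epsilon+d(0)e^{-\gamma\epsilon t/16}$. Suppose that $d\le\min(1,\chi b)$ on $[0,t]$. On that interval $d^2+\epsilon\le(1+\chi^2b(0))b$. For large $q_0$, the decay rate in (13) exceeds $\gamma\epsilon/8$.

Apply variation of constants to $v$ using (13) and (16), and then to $z$ using (17) and (19). Since $d\le C(|v|+|z|+\epsilon)$, we obtain
$$d(t)\le C_1\big(1+\chi^2b(0)\big)\,b(t),$$
where $C_1\ge1$ is bounded by an absolute power of $\Lambda$. Take $\chi=2C_1$, and $q_0$ so large that $\Lambda^{q_0}>4C_1^2$. The right side is then strictly less than both $\chi b(t)$ and $1$. By continuity, $d\le\chi b$ for all time. ∎

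*End of the proof of Theorem 1.* The partitions of Proposition 2 have $\Lambda\le\alpha^6$ for large $\alpha$. Put $q=6(q_0+2)$ and let $\epsilon\le\delta\alpha^{-q}$. On the open set $d(0)<\epsilon/\alpha$, Proposition 3 gives
$$d(t)\le\delta/\Lambda\le\delta/2M\qquad\text{for all }t\ge0 .$$
Since $n_A\ge1/2M$, both conditions in (2) hold. All these partitions are therefore stored. ∎

## VI. Learning and memory

### A. Writing and reading

Each partition constructed above can be written by external driving of the kind used in Ref. [3]. Add the term $-K_0\sin(\phi_i-\Omega_At-\psi_i)$ to the equation for each $i\in A$. Start from any state in which no oscillator is exactly in antiphase with its signal.

Given $\xi>0$, a large enough $K_0$ brings every phase within $\xi$ of its signal and keeps it there. The coupling equation then gives $\limsup d\le4\xi+\epsilon/(\nu\alpha)$. For small $\xi$ this lies within the range of Proposition 3. If the drive is now removed, the conditions (2) hold forever after a transient.

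The partition can be read from the couplings. In these states $d\le\gamma/4$, so links inside clusters exceed $\gamma\alpha/2$ in modulus and all other links fall below this value.

Equation (1) is invariant under $\phi_i\to\phi_i+\pi$ combined with $K_{ij}\to-K_{ij}$ for $j\ne i$. A partition into $M$ clusters thus carries $2^{N-M}$ binary phase patterns. In our construction $M$ does not grow with $N$, so the phases add one bit per oscillator. For uniform frequencies $h(g)=\ln\Delta\Omega$, and we obtain the capacity quoted in the Introduction.

### B. Typical clusters

Only $2^{N-1}$ partitions consist of frequency intervals, so for large $\alpha$ almost all stored partitions are interleaved. Their phase distribution is also different from that of the interval clusters in Ref. [3], which becomes narrow as $\alpha$ grows. It fills the whole range $|\psi|<\pi/4$, with the density
$$P_*(\psi)=\frac2{Z(\beta)}\cos2\psi\;e^{\beta\cos2\psi},$$
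which does not depend on $g$.

**Theorem 2.** *Let $F$ be continuous on $[0,1]\times\mathbb R/\pi\mathbb Z$ and let $\eta>0$. For suitable $\delta_0$ and $\alpha_0$, under the conditions of Theorem 1, almost surely all but an exponentially small (in $N$) fraction of the stored partitions satisfy*
$$\Big|\frac1N\sum_A\sum_{i\in A}F(r_A,\psi_i)-\int_{-\pi/4}^{\pi/4}F(r_*,\psi)P_*(\psi)\,d\psi\Big|\le\eta$$
*for every admissible $\psi$.*

*Proof.* Let $\bar F(r)=\int F(r,\psi)P_*(\psi)d\psi$. After subtracting a constant, we may assume $\bar F(r_*)=0$.

Replace $F$ by $\lambda F$ in Eq. (9), with $\lambda>0$ small. The inner maximum is attained at $\psi=\frac12\arcsin x$ unless $\sqrt{1-x^2}=O(\lambda)$. Hence the function maximized over $r$ equals
$$\tfrac12re^{-\beta r}Z(\beta)\big[1+\lambda\bar F(r)+O(\lambda^2)\big],$$
uniformly in $r$. Its maximizers tend to $r_*$, so $\kappa[\lambda F]\le\kappa e^{o(\lambda)}$. Fix $\lambda$ with $\kappa[\lambda F]\le\kappa e^{\lambda\eta/4}$.

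The number of partitions for which the average of $F$ can exceed $\eta$ is at most $e^{-\lambda\eta N}\mathcal N_{\lambda F}$. Apply Proposition 1 to $\mathcal N_{\lambda F}$ and Theorem 1 to $\mathcal N$, each with error below $\lambda\eta/4$. These partitions then form a fraction at most $e^{-\lambda\eta N/4}$ for large $N$. The same argument applies to $-F$. ∎

### C. Learning rate

By Theorem 1, doubling $\alpha$ asymptotically gains one bit per oscillator, provided that learning is slow enough. Some slowing is necessary.

**Theorem 3.** *For all frequencies in $[-\frac12,\frac12]$, all $N,\alpha,\epsilon$ and all $\delta\le1$,*
$$S_N\le\ln(1+1/\epsilon)+4 .$$
*Conversely, for fixed $g$ and $\delta$ and every small $\epsilon$, there is an $\alpha$ for which almost surely $\liminf_NS_N\ge q^{-1}\ln(1/\epsilon)-C(g,\delta)$.*

*Proof.* The second claim is Theorem 1 with $\alpha=(\delta/\epsilon)^{1/q}$.

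For the first, take a solution satisfying (2). Let $\langle\cdot\rangle$ denote time averages along a sequence of times for which all the averages below converge. We use the energy function of the model [5],
$$\mathcal E=\frac1{2N}\sum_{i,j}\Big(\frac{K_{ij}^2}{2\alpha}-K_{ij}\cos\phi_{ij}\Big),\qquad\dot{\mathcal E}=\sum_i(\omega_i-\dot\phi_i)\dot\phi_i-\frac1{2N\alpha\epsilon}\sum_{i,j}\dot K_{ij}^2 .$$
Since $\mathcal E$ is bounded, $\sum\langle\dot\phi_i^2\rangle\le\sum\omega_i\langle\dot\phi_i\rangle$. Hence $\sum\langle\dot\phi_i^2\rangle\le\sum\omega_i^2\le N/4$. Similarly, averaging the derivative of $K_{ij}\cos\phi_{ij}$ gives
$$\epsilon\alpha\langle\cos^2\phi_{ij}\rangle\le\big\langle|K_{ij}|(\epsilon+|\dot\phi_i|+|\dot\phi_j|)\big\rangle .\tag{20}$$

Let $\zeta(s)N$ be the number of oscillators in clusters with $n_A\le s$, and sum (20) over all pairs of them. On the left,
$$\sum\cos^2\phi_{ij}=\tfrac12\zeta^2N^2+\tfrac12\Big|\sum e^{2\mathrm i\phi_i}\Big|^2\ge\tfrac12\zeta^2N^2 .$$
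On the right, (2) gives $\limsup_t\sum_j|K_{ij}|\le2\alpha sN$ for each such $i$, and the energy bound gives $\sum\langle|\dot\phi_i|\rangle\le N\sqrt\zeta/2$. It follows that $\epsilon\zeta^2\le4s(\epsilon\zeta+\sqrt\zeta)$, and so $\zeta^{3/2}\le4s(1+1/\epsilon)$. Consequently
$$\sum_An_A\ln\frac1{n_A}=\int_0^\infty\zeta(e^{-y})\,dy\le\ln(4+4/\epsilon)+\frac32 .$$
There are at most $2^N$ lists of cluster sizes. Each corresponds to at most $N!/\prod_A|A|!\le\exp(-N\sum_An_A\ln n_A)$ partitions. Since $\ln8+3/2<4$, the claim follows. ∎

## VII. Conclusion

For strong coupling and slow learning, most of the information in a stationary cluster state of model (1) lies in the membership of the clusters. It amounts to $\ln(\kappa\alpha)-h(g)$ per oscillator, while the binary phases contribute $\ln2$. Interleaved clusters of nearly equal size attain this value and persist for all time, at learning rates independent of $N$. Theorem 3 makes quantitative the suggestion of Ref. [3] about time scales: storing $b$ bits per oscillator in such states requires a separation exponential in $b$, and some exponential separation suffices.

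The upper bounds concern states that satisfy (2), and do not cover possible attractors with strong links between drifting groups. Theorem 2 gives equal weight to all stored partitions, so it does not say which of them are reached from random initial conditions. We have not determined the optimal coefficient of $\ln(1/\epsilon)$ in Theorem 3, the exact entropy at moderate $\alpha$, or the capacity for frequency distributions with unbounded support.
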